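# The Price of Averaged Strong Convexity in Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider federated optimization with $L$-smooth clients, a $\mu$-strongly convex average, and $\kappa=L/\mu$. If every client is $\mu$-strongly convex, or if all clients are quadratic, the distance to the minimizer can be reduced at the rate $\exp(-2/\sqrt\kappa)$ per communication round. We show that this rate is out of reach under averaged strong convexity, where the clients are only convex. For large $\kappa$, an even number of clients and high dimension, no rate better than $\exp(-1.625/\sqrt\kappa)$ is possible. The bound covers deterministic algorithms and randomized span algorithms, with unlimited messages and any dimension-independent number of local gradient and proximal calls. Conversely, under full participation, a momentum variant of FedDyn with exact subproblem solutions attains $\exp(-(\sqrt2-o(1))/\sqrt\kappa)$. Both bounds extend to weakly convex clients, and they meet at $\sqrt2$ as the allowed negative curvature becomes a large multiple of $\mu$. For convex clients, the exact constant remains undetermined between $1.414$ and $1.625$.

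## 1 Introduction

In federated learning, $N$ clients fit a common model to data that they do not share, and the main cost is the number of communication rounds. The underlying problem is
$$\min_{x\in\mathbb R^d}\ \bar f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
where only client $i$ has access to $f_i$.

Linear convergence is usually proved for $\mu$-strongly convex clients. Dai and Yan [1] instead work under *averaged strong convexity* (ASC): the $f_i$ are convex, and only $\bar f$ is $\mu$-strongly convex. With $s$ clients per round and exact local oracles, they show that FedDyn [2] and SCAFFOLD [3] need $\mathcal O((N/s+\kappa)\log(1/\epsilon))$ rounds. They also point out that a matching lower bound under ASC is missing.

One might expect ASC to have the same optimal rate as local strong convexity. For strongly convex clients, that rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)\approx e^{-2/\sqrt\kappa}$, and FedSplit [4] attains it. For least squares, the motivating example of [1], Chebyshev iteration attains the same rate under ASC. No quadratic instance can therefore separate the two assumptions.

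We construct a non-quadratic instance that does. Our contributions are the following.

1. **A lower bound specific to ASC.** For even $N$, large $\kappa$ and high dimension, deterministic algorithms and randomized span algorithms cannot converge faster than $e^{-1.625/\sqrt\kappa}$ per round. Asymptotically, ASC thus costs at least $23\%$ more rounds than local strong convexity. A strict gap appears as soon as the local curvature may drop to any fixed fraction of $\mu$ below one.

2. **An algorithm within $15\%$ of the bound.** Under full participation, we combine the exact FedDyn subproblem with a new dual step and server momentum, and obtain the rate $e^{-(\sqrt2-o(1))/\sqrt\kappa}$. For large $\kappa$, this beats the worst-case rate of every deterministic method that only evaluates $\bar f$ and $\nabla\bar f$ once per round.

3. **A sharp limit.** If the local curvature may drop to $\omega\mu$, the constants in our two bounds both tend to $\sqrt2$ as $\omega\to-\infty$.

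Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the two bounds, Section 5 evaluates their constants, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

The standard communication lower bound splits Nesterov's tridiagonal quadratic [5] between two groups of clients. This idea is due to Arjevani and Shamir [6] and was extended to networks in [7]. Woodworth and Srebro [8] proved finite-sum lower bounds for proximal oracles. We reuse the split chain, together with the zero-chain and rotation arguments presented in [9]. The new ingredient is the function that replaces the ridge term of the chain.

The closest precedent is the work of Drori and Taylor [10]. They used non-quadratic functions to raise the lower bound for a single objective from $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ to $1-1/\sqrt\kappa$, the rate of the triple momentum method [11]. Their bound counts gradient calls, so it does not limit clients that solve subproblems. Indeed, FedSplit is faster.

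In decentralized optimization, Kovalev et al. [12] and Yarmoshik and Klimenko [13] separate global from local condition numbers by a logarithmic factor. That factor comes from expander networks and from a gap between local and global smoothness. Here the clients talk to a server, and the smoothness bound is the same in both classes being compared.

On the algorithmic side, FedSplit is Peaceman–Rachford splitting. Its sharp rates [14, 15], like the accelerated rate of minibatch Point-SAGA [16], use strong convexity of individual summands. Our server update and Lyapunov function are modeled on the triple momentum method. The rate $1-\sqrt{2/\kappa}$ also appears in [17], as an asymptotic rate of a gradient method on twice continuously differentiable objectives. Our upper bound is uniform over the class and needs no second derivatives.

## 3 Preliminaries

**Notation.** Let $\kappa=L/\mu$, let $x^*$ minimize $\bar f$, and let $\bar f^*=\bar f(x^*)$. A bar denotes the average over clients. We write $E_j$ for the span of the first $j$ coordinate vectors, with $E_0=\{0\}$, and $P_j$ for the orthogonal projection onto $E_j$. All algorithms start at the origin.

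**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Global and local curvature).** The average $\bar f$ is $\mu$-strongly convex. For a given $\omega\le1$, every $f_i-\frac{\omega\mu}2\|\cdot\|^2$ is convex.

Let $\mathcal P_\omega$ be the class of such problems. Then $\mathcal P_1$ is local strong convexity, $\mathcal P_0$ is ASC, and $\omega<0$ allows weakly convex clients. Put $t=\max\{0,-\omega\}$ and $\ell=t\mu$.

**Algorithms.** A query of client $i$ is a pair $(x,\gamma)$ with $\gamma>\ell$. The answer consists of
$$f_i(x),\qquad \nabla f_i(x),\qquad \operatorname*{arg\,min}_z\Big\{f_i(z)+\frac\gamma2\|z-x\|^2\Big\}.$$
In each round, every participating client makes finitely many adaptive queries. It knows its own answers and everything that any client saw in earlier rounds, so messages are unrestricted. After $R$ rounds, the server outputs a point $\hat x$.

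In a *span algorithm*, which may be randomized, the query points and the output lie in the span of the answer vectors available at that moment. FedDyn and exact-gradient SCAFFOLD are examples.

For full participation, the *optimal exponent* $\rho_*(\kappa,\omega)$ is the supremum of all $\rho$ with the following property. There is a constant $C$, and for each $R$ a deterministic $R$-round algorithm whose number of queries is bounded independently of $d$, such that
$$\|\hat x-x^*\|\le Ce^{-\rho R}\|x^*\|$$
for all problems in $\mathcal P_\omega$ in all dimensions.

**Remark 1.** On $\mathcal P_1$, exact FedSplit with stepsize $1/\sqrt{\mu L}$ contracts the distance of its local variables to their fixed point by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round [4]. The fixed point has components $x^*-\nabla f_i(x^*)/\sqrt{\mu L}$. Starting from $-\nabla f_i(0)/\sqrt{\mu L}$ gives an initial error of at most $(1+\sqrt\kappa)\|x^*\|$ per client. Hence
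$$\rho_*(\kappa,1)\ge\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

## 4 The Optimal Rate under Averaged Strong Convexity

The lower bound is built from one function of two variables. On $\Delta=\{(a,b):0\le a\le b\le1\}$, define
$$w(a,b)=a\log\frac ab-a+ab-\frac{a^2}2,\qquad w(0,b)=0 .$$

**Lemma 1 (Key properties of the pair potential).** The function $w$ is continuous on $\Delta$, and

1. $w$ is convex;
2. $w(1,1)\le w(a,1)\le w(a,b)$ for all $(a,b)\in\Delta$;
3. $w(a,b)\ge-2\tau a-e^{-2\tau}b$ for all $(a,b)\in\Delta$ and $\tau>0$.

**Proof strategy under ASC.** In the classical instance, each round uncovers one coordinate of a geometrically decaying minimizer. The ridge $\frac\mu2\|x\|^2$ supplies strong convexity, but its gradient $\mu x^*$ also forces the decay.

We replace the ridge by a convex function that couples coordinates of order $\sqrt\kappa$ apart through $w$. By property 2, this function never reveals a new coordinate. It supplies curvature in slowly varying directions. The other directions get their curvature from the full chain, which no single client holds. Property 3 lets its gradient at $x^*$ be only about $0.66\,\mu x^*$, so the minimizer decays more slowly. Lemma 1 is proved in Appendix A.

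### 4.1 Lower bound

For $\tau>0$, let $M(\tau)=\tau^2+2-2e^{-\tau}(1+\tau)$. For $\omega<1$, define
$$\bar c(\omega)=\frac{2\tau}{\sqrt{M(\tau)}},\qquad\text{where $\tau$ solves}\quad \frac{2-e^{-\tau}}{M(\tau)}=1-\omega. \tag{1}$$
Appendix A shows that $\tau$ is unique, that $\sqrt2<\bar c(\omega)<2$, and that $\bar c(\omega)\to\sqrt2$ as $\omega\to-\infty$. Under ASC, the equation for $\tau$ reads $\tau^2e^\tau=1+2\tau$, so
$$\tau=1.04285\ldots,\qquad \bar c(0)=1.6249\ldots$$

**Theorem 2 (Lower bound).** Fix $\omega<1$. There is a constant $C=C(\omega)$ such that the following holds whenever $G\ge2$ divides $N$ and $\kappa\ge CG$. There is $q\in(0,1)$ with
$$\log\frac1q\le\bar c(\omega)\sqrt{\frac G{2\kappa}}\Big(1+C\sqrt{\frac G\kappa}\Big) \tag{2}$$
for which both statements below are true for every $R\ge1$.

**(i) Span algorithms.** Suppose that $s$ clients are sampled uniformly, independently in each round, and let $p=1-\binom{N-N/G}{s}\big/\binom Ns$. There is a finite-dimensional problem in $\mathcal P_\omega$, with $x^*\ne0$, on which every $R$-round span algorithm satisfies
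$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac12\,q^{2pR}\|x^*\|^2 .$$

**(ii) Deterministic algorithms.** For every $K$ there is a dimension $d$ with the following property. For each deterministic $R$-round algorithm with full participation and at most $K$ queries per client and round, some problem in $\mathcal P_\omega$ on $\mathbb R^d$, with $x^*\ne0$, gives
$$\|\hat x-x^*\|^2\ge\tfrac12\,q^{2R}\|x^*\|^2 .$$

The proof is in Appendix B.

**Consequences of the lower bound.**

- **Strict separation.** For even $N$, take $G=2$. Then $\rho_*(\kappa,0)\le1.625/\sqrt\kappa$ for large $\kappa$, while $\rho_*(\kappa,1)\ge2/\sqrt\kappa$. Since $(2/1.625)^2>1.5$, passing to ASC is at least as costly as multiplying the condition number by $1.5$.

- **Partial participation.** Taking $G=N$ gives $p=s/N$. Together with $G=2$, this shows that for even $N$ and $\kappa\ge CN$, span algorithms need $\Omega\big((\sqrt\kappa+\sqrt{N\kappa}/s)\log(1/\epsilon)\big)$ rounds to reach relative mean square error $\epsilon\le1/4$. This order is familiar from split chains [6, 8]. The new information is the constant in (2).

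### 4.2 Upper bound

Set
$$\eta=\kappa^{-1/4},\quad \gamma=(1+2\eta)L,\quad m=\big(1-(3+2t)\eta\big)\mu,\quad a=\frac{\sqrt2\,m}{\sqrt{\mu L}},\quad \delta=(1+a)^2-1 .$$

**Algorithm 1 (FedDyn subproblems with server momentum).** In one initial round, compute $u_i^0=\nabla f_i(0)$. Set $z_i^0=0$, $\lambda_i^0=u_i^0-\bar u^0$, $x^0=-\bar u^0/L$ and $\xi^0=0$. For $r=1,\dots,R$:

1. The server broadcasts $y^r=(x^{r-1}+\delta\xi^{r-1})/(1+\delta)$.
2. Every client returns
$$z_i^r=\operatorname*{arg\,min}_z\Big\{f_i(z)-\langle\lambda_i^{r-1},z-y^r\rangle+\frac\gamma2\|z-y^r\|^2\Big\}.$$
3. The server computes $\bar z^r$ and
$$\bar u^r=\gamma(y^r-\bar z^r),\qquad x^r=\bar z^r-\frac{\bar u^r}L,\qquad \xi^r=\frac{\xi^{r-1}+a x^r-(a/m)\bar u^r}{1+a}.$$
4. On receiving $\bar z^r$ with the next broadcast, every client sets $\lambda_i^r=\lambda_i^{r-1}-(\gamma+L)(z_i^r-\bar z^r)$.

The output is $\xi^R$. Each client makes one query per round, and the subproblem has condition number about $2$.

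**Theorem 3 (Upper bound).** Fix $\omega\le1$. There is a constant $C=C(\omega)$ such that, for $\kappa\ge C$, every $N$ and every problem in $\mathcal P_\omega$, Algorithm 1 satisfies
$$\|\xi^R-x^*\|^2\le4\kappa\exp\Big(-\frac{2(\sqrt2-C\kappa^{-1/4})R}{\sqrt\kappa}\Big)\|x^*\|^2\qquad\text{for all }R\ge0 .$$

The proof is in Appendix C.

**Consequences of the two bounds.** For even $N$ and every $\omega<1$,
$$\sqrt2\le\liminf_{\kappa\to\infty}\sqrt\kappa\,\rho_*(\kappa,\omega)\le\limsup_{\kappa\to\infty}\sqrt\kappa\,\rho_*(\kappa,\omega)\le\bar c(\omega)<2 .$$

- **Convex clients.** The optimal constant lies in $[1.414,\,1.625]$. With one evaluation of $\bar f$ and $\nabla\bar f$ per round, it is $1$ [10, 11]. Local computation therefore helps under ASC, but strictly less than under local strong convexity.

- **Weakly convex clients.** Both ends of the interval tend to $\sqrt2$ as $\omega\to-\infty$. No constant larger than that of Algorithm 1 can hold for all $\omega$.

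## 5 Numerical Values

The table evaluates (1), rounded to three decimals. The last row is the limit $\tau\to0$.

| $\tau$ | $\omega$ | attained constant | impossible beyond $\bar c(\omega)$ |
|---|---|---|---|
| $2$ | $0.641$ | $1.414$ | $1.756$ |
| $1.043$ | $0$ (ASC) | $1.414$ | $1.625$ |
| $0.5$ | $-2.238$ | $1.414$ | $1.524$ |
| $0.1$ | $-55.575$ | $1.414$ | $1.437$ |
| $\to0$ | $\to-\infty$ | $1.414$ | $1.414$ |

The separation is visible at finite $\kappa$. Take $\omega=0$, $G=2$ and $T=60$ in Appendix B. The instance has strong convexity modulus at least $1.647$ and smoothness constant at most $16450$, so it is admissible for $\kappa=10^4$. It gives $\rho_*(10^4,0)\le0.0174$, whereas $\rho_*(10^4,1)\ge0.02$.

## 6 Conclusions

Averaged strong convexity is harder than local strong convexity for large condition numbers, and only non-quadratic problems show the difference. Under full participation, the $\mathcal O(\kappa\log(1/\epsilon))$ round bound of [1] can be improved to order $\sqrt\kappa\log(1/\epsilon)$, but not with the constant available for strongly convex clients.

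We have not determined the exact constant for convex clients. Our upper bound also requires full participation, and our lower bound does not cover randomized algorithms that leave the span of their answers.

## Appendix A: Preliminary Lemmas

*Proof of Lemma 1.* Continuity at $(0,0)$ follows from $|a\log(a/b)|\le b/e$, and is clear elsewhere. In the interior of $\Delta$,
$$w_{aa}=\frac{1-a}a,\qquad w_{ab}=-\frac{1-b}b,\qquad w_{bb}=\frac a{b^2}.$$
The diagonal entries are positive. The determinant is $\big(1-a-(1-b)^2\big)/b^2$, which is nonnegative because $1-a\ge1-b\ge(1-b)^2$. This proves property 1.

Property 2 follows from $w_b=a-a/b\le0$ and $\frac{d}{da}w(a,1)=\log a+1-a\le0$.

For property 3, apply $a\log(a/c)-a+c\ge0$ with $c=e^{-2\tau}b$, and add $ab-a^2/2\ge0$. ∎

*Properties of (1).* We have $M(0)=0$ and $M'(\tau)=2\tau(1+e^{-\tau})$. Hence $\tau^2<M(\tau)<2\tau^2$, and $M(\tau)\sim2\tau^2$ as $\tau\to0$. Moreover,
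$$\frac{M'}M>\frac1\tau>e^{-\tau}\ge\frac{e^{-\tau}}{2-e^{-\tau}} .$$
So $(2-e^{-\tau})/M(\tau)$ decreases strictly from $\infty$ to $0$. Thus $\tau$ is unique and tends to $0$ as $\omega\to-\infty$. The claims about $\bar c$ follow. ∎

## Appendix B: Proof of the Lower Bound

We work first in the space of square-summable sequences $(x_k)_{k\ge1}$. Let $\tau$ and $M=M(\tau)$ be as in (1). For an integer $T\ge1$, put
$$\beta=e^{-\tau},\qquad q=e^{-\tau/T},\qquad v=(q^k)_{k\ge1},\qquad \sigma=\beta(1+2\tau),$$
$$\Lambda=T+3,\qquad \varepsilon=9/T,\qquad \zeta=1+\sigma/\Lambda .$$
Then $q^T=\beta$. The definition of $M$ and equation (1) give
$$M=2-\beta+\tau^2-\sigma,\qquad \omega M=\tau^2-\sigma. \tag{3}$$

**The replacement for the ridge.** Let $\mathcal K$ be the closed convex set of sequences of the form
$$x_k=(1-\nu_k)q^k,\qquad 0\le\nu_1\le\nu_2\le\dots\le1 .$$
Define
$$U(x)=\sum_{k\ge1}q^{2k+T}\,w(\nu_k,\nu_{k+T})\quad\text{for }x\in\mathcal K,$$
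and $U=+\infty$ outside $\mathcal K$. The series converges uniformly on $\mathcal K$, so $U$ is proper, closed and convex by Lemma 1. Its Moreau envelope
$$W(x)=\min_z\Big\{U(z)+\frac\Lambda2\|x-z\|^2\Big\}$$
is convex and $\Lambda$-smooth. Finally, let $D(h)=h_1^2+\sum_{k\ge1}(h_{k+1}-h_k)^2$.

**Lemma 4.** The function $W$ has the following properties.

(a) $\nabla W(E_j)\subseteq E_j$ for every $j\ge0$.

(b) $\nabla W(\zeta v)=\sigma v$.

(c) $W+\frac{T^2}2D-\frac{2-\beta-\varepsilon}2\|\cdot\|^2$ is convex.

*Proof.* (a) For $x\in\mathcal K$, applying $P_j$ sets $\nu_k=1$ for $k>j$. Each pair $(\nu_k,\nu_{k+T})$ stays unchanged, becomes $(\nu_k,1)$, or becomes $(1,1)$. By property 2 of Lemma 1, $U(P_jx)\le U(x)$.

Since $P_j$ is nonexpansive, it follows that $W(P_jx)\le W(x)$ for all $x$. Thus every $x\in E_j$ minimizes $W$ on $x+E_j^\perp$, which gives $\nabla W(x)\in E_j$.

(b) We have $U(v)=0$. For $x\in\mathcal K$, property 3 yields
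$$U(x)\ge-2\tau\beta\sum_{k\ge1}q^{2k}\nu_k-\beta\sum_{k\ge1}q^{2(k+T)}\nu_{k+T}\ge-\sigma\sum_{k\ge1}q^{2k}\nu_k=\sigma\langle v,x-v\rangle .$$
Hence $\Lambda(\zeta v-v)=\sigma v\in\partial U(v)$. The minimum defining $W(\zeta v)$ is therefore attained at $v$, and (b) follows.

(c) Consider the quadratic form
$$S(h)=2\sum_{k\ge1}h_kh_{k+T}-\beta\|h\|^2,$$
whose operator norm is at most $3$. For $x\in\mathcal K$, the vector $h=v-x$ has $h_k=\nu_kq^k$. Therefore
$$U(x)-\tfrac12S(v-x)=\sum_{k\ge1}q^{2k+T}\Big(\nu_k\log\frac{\nu_k}{\nu_{k+T}}-\nu_k\Big).$$
The right side is convex, by joint convexity of $a\log(a/b)$. Since $S(v-x)-S(x)$ is affine, $U-\frac12S$ is convex.

Next, with $e=z-x$, the quadratic form
$$Q(x,z)=S(z)-S(x)+\Lambda\|e\|^2+\varepsilon\|x\|^2$$
is at least $-6\|x\|\|e\|+T\|e\|^2+(9/T)\|x\|^2\ge0$. It is therefore jointly convex. Partial minimization shows that
$$W(x)-\tfrac12S(x)+\tfrac\varepsilon2\|x\|^2=\min_z\Big\{U(z)-\tfrac12S(z)+\tfrac12Q(x,z)\Big\}$$
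is convex.

It remains to bound $S$ from below. Extend $h$ by zero to $k\le0$. Writing $h_{k+T}-h_k$ as a sum of $T$ increments and applying Cauchy–Schwarz gives
$$S(h)=(2-\beta)\|h\|^2-\sum_{k\in\mathbb Z}(h_{k+T}-h_k)^2\ge(2-\beta)\|h\|^2-T^2D(h).$$
So $S+T^2D-(2-\beta)\|\cdot\|^2$ is a nonnegative quadratic form. Adding half of it to the previous convex function proves (c). ∎

*Proof of Theorem 2.*

**The instance.** Set
$$\chi=T^2(1+\varepsilon/\tau^2),\qquad \alpha=\chi(q+q^{-1}-2)-\sigma/\zeta .$$
Since $q+q^{-1}-2\ge\tau^2/T^2$ and $\zeta\ge1$,
$$\alpha\ge\tau^2+\varepsilon-\sigma. \tag{4}$$
Divide the clients into equal groups $j=0,\dots,G-1$. A client in group $j$ receives
$$f_i(x)=\frac{G\chi}2\sum_{\substack{k\ge0\\ k\equiv j\ (\mathrm{mod}\ G)}}(x_{k+1}-x_k)^2+W(x)+\frac\alpha2\|x\|^2,$$
where $x_0:=\zeta$ is a constant. We call the $k$-th square *link $k$*. The average is
$$\bar f(x)=\frac\chi2\sum_{k\ge0}(x_{k+1}-x_k)^2+W(x)+\frac\alpha2\|x\|^2 .$$

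**Membership in $\mathcal P_\omega$.** By (3) and (4), $\alpha\ge\omega M$. Hence $f_i-\frac{\omega M}2\|\cdot\|^2$ is convex.

The chain in $\bar f$ equals $\frac\chi2D$ plus an affine function, and $\chi\ge T^2$. By Lemma 4(c), (3) and (4), $\bar f$ is strongly convex with modulus at least $2-\beta-\varepsilon+\alpha\ge M$.

The links of one client involve disjoint coordinates, so $f_i$ is smooth with constant $2G\chi+\Lambda+|\alpha|$. Since $\alpha$ is bounded uniformly in $T$, this constant is at most $2G(T+C_0)^2$ for some $C_0=C_0(\omega)$.

Choose $T=\lfloor\sqrt{\kappa M/(2G)}-C_0\rfloor$. For $\kappa\ge CG$ with $C$ large, we have $T\ge1$, the smoothness constant is at most $\kappa M$, and $\log(1/q)=\tau/T$ satisfies (2). Multiplying all functions by $\mu/M$ gives a problem in $\mathcal P_\omega$. This scaling changes neither the minimizer nor the invariant subspaces used below.

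**The minimizer.** By Lemma 4(b), before scaling, the $k$-th partial derivative of $\bar f$ at $\zeta v$ is
$$\zeta q^k\big[-\chi(q+q^{-1}-2)+\sigma/\zeta+\alpha\big]=0 .$$
Thus $x^*=\zeta v$, and $\|(I-P_j)x^*\|=q^j\|x^*\|$.

Now restrict all functions to $E_n\cong\mathbb R^n$, which preserves Assumptions 1 and 2. The new minimizer $x^{(n)}$ satisfies
$$\|x^{(n)}-x^*\|^2\le\frac2\mu\big(\bar f(P_nx^*)-\bar f^*\big)\le\kappa q^{2n}\|x^*\|^2 .$$
Fix a sufficiently large $n>R$, and rename $x^{(n)}$ as $x^*$. Then $x^*\neq0$ and
$$\|(I-P_j)x^*\|^2\ge\tfrac12q^{2j}\|x^*\|^2\qquad(0\le j\le R). \tag{5}$$

**Invariant subspaces.** If client $i$ does not hold link $k$, Lemma 4(a) gives $\nabla f_i(E_k)\subseteq E_k$. Its proximal maps also preserve $E_k$. Indeed, for a center in $E_k$, the minimizer of the subproblem over $E_k$ is stationary in the whole space, and the subproblem is strongly convex.

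A client that holds link $k$ does not hold link $k+1$. Its gradient and proximal maps therefore preserve $E_{k+1}$.

**(i) Span algorithms.** Let $J_0=0$. Set $J_r=J_{r-1}+1$ if round $r$ samples a holder of link $J_{r-1}$, and $J_r=J_{r-1}$ otherwise. By induction, all vectors available after round $r$ lie in $E_{J_r}$.

Each increment has conditional probability $p$, so $\mathbb EJ_R=pR$. By (5) and Jensen's inequality,
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac12\,\mathbb E\big[q^{2J_R}\big]\|x^*\|^2\ge\tfrac12q^{2pR}\|x^*\|^2 .$$

**(ii) Deterministic algorithms.** Let $d=n+NKR+1$. For a matrix $O\in\mathbb R^{d\times n}$ with orthonormal columns $o_1,\dots,o_n$, define
$$\tilde f_i(x)=f_i(O^\top x)+\frac\mu2\|x-OO^\top x\|^2 .$$
This problem is in $\mathcal P_\omega$, and its minimizer is $Ox^*$.

Suppose that client $i$ preserves $E_k$ and queries a point $x$ orthogonal to $o_{k+1},\dots,o_n$. Then $O^\top x\in E_k$, and the answer depends on $O$ only through $o_1,\dots,o_k$. For the value and gradient this is immediate. The proximal point is $Oz+\frac\gamma{\gamma+\mu}(x-OO^\top x)$, where $z\in E_k$ is the proximal point of $f_i$ at $O^\top x$.

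We choose the columns while simulating the algorithm. In round $r$:

1. Run the clients that do not hold link $r-1$, answering with $o_1,\dots,o_{r-1}$.
2. Choose $o_r$ orthogonal to the earlier columns and to all query points so far.
3. Run the holders of link $r-1$, answering with $o_1,\dots,o_r$.

This order is allowed because clients do not communicate within a round. After round $R$, choose the remaining columns orthogonal to the earlier columns, all query points and $\hat x$. The dimension $d$ leaves room for all these choices.

Every answer is consistent with the final $O$, and $O^\top\hat x\in E_R$. Hence $\|\hat x-Ox^*\|\ge\|(I-P_R)x^*\|$, and (5) completes the proof. ∎

## Appendix C: Proof of the Upper Bound

**Notation.** Scale the functions so that $L=1$. Then $\mu=\eta^4$ and $\ell=t\eta^4$. The recursion of Algorithm 1 commutes with translations, so we measure all positions from $x^*$. Constants in $\mathcal O(\cdot)$ depend only on $t$, and $\eta$ is taken sufficiently small.

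On $(\mathbb R^d)^N$, use the inner product $\frac1N\sum_i\langle z_i,z_i'\rangle$, and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. The function $F(z)=\frac1N\sum_if_i(z_i)$ is $1$-smooth, and $F+\frac\ell2\|\cdot\|^2$ is convex. Put
$$u^r=\nabla F(z^r),\qquad e^r=z^r-\bar z^r,\qquad p^r=z^r-u^r .$$

*Proof of Theorem 3.* The dual variables have mean zero. For $r\ge1$, optimality of the subproblem gives $u^r=\lambda^{r-1}-\gamma(z^r-y^r)$. So $\bar u^r$ in Algorithm 1 is the mean of $u^r$, and
$$u^r-\bar u^r=\lambda^{r-1}-\gamma e^r,\qquad \lambda^r=\lambda^{r-1}-(1+\gamma)e^r,\qquad p^r=x^r-\lambda^r. \tag{6}$$
The last identity also holds for $r=0$.

Define $\phi^r=F(z^r)-\frac12\|u^r\|^2$ and $\Psi^r=\phi^r+\frac12\|\lambda^r\|^2-\bar f^*$. Since $x^r-z^r=\lambda^r-u^r$,
$$\Psi^r=F(z^r)+\langle u^r,x^r-z^r\rangle+\tfrac12\|x^r-z^r\|^2-\bar f^*\ \ge\ \bar f(x^r)-\bar f^*, \tag{7}$$
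where the inequality is smoothness of $F$. In particular, $H^r:=\Psi^r-\frac m2\|x^r\|^2\ge0$. Our Lyapunov function is
$$\psi^r=H^r+\frac{m\delta}{2a}\|\xi^r\|^2,\qquad\text{where }\ \frac{m\delta}{2a}=m\Big(1+\frac a2\Big).$$
Fix $r\ge1$ and drop the superscript $r$ from $x,z,u,e$. Write $\Delta x=x^r-x^{r-1}$, $\Delta p=p^r-p^{r-1}$ and $g=\bar u-mx$.

**Comparison of consecutive rounds.** The function $\Phi=\frac12\|\cdot\|^2-F$ is convex and $(1+\ell)$-smooth, with $\nabla\Phi(z^r)=p^r$. Hence
$$\Phi(z^r)\ge\Phi(z^{r-1})+\langle p^{r-1},z^r-z^{r-1}\rangle+\frac{\|\Delta p\|^2}{2(1+\ell)} .$$
Substituting $\Phi(z^r)=\langle z^r,p^r\rangle-\frac12\|p^r\|^2-\phi^r$, and likewise for $r-1$, gives
$$\phi^r-\phi^{r-1}\le\langle u,\Delta p\rangle+\frac\ell2\|\Delta p\|^2 .$$
By (6), $\Delta p=\Delta x+(1+\gamma)e$ is an orthogonal decomposition, and
$$(1+\gamma)\langle u,e\rangle+\tfrac12\|\lambda^r\|^2-\tfrac12\|\lambda^{r-1}\|^2=-\frac{\gamma^2-1}2\|e\|^2 .$$
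Also, $-\frac m2(\|x^r\|^2-\|x^{r-1}\|^2)=-m\langle x,\Delta x\rangle+\frac m2\|\Delta x\|^2$. Together these yield
$$H^r-H^{r-1}\le\langle g,\Delta x\rangle+\frac{m+\ell}2\|\Delta x\|^2-\frac{\gamma^2-1-\ell(1+\gamma)^2}2\|e\|^2. \tag{8}$$

**Comparison with the minimizer.** Strong convexity of $\bar f$ and (7) give
$$\bar f((1-\eta)x)-\bar f^*\le(1-\eta)\Psi^r-\frac\mu2\eta(1-\eta)\|x\|^2 .$$
Weak convexity of $F$ at $z$, the identity in (7), and $\|x-z-\eta x\|^2\le2\|x-z\|^2+2\eta^2\|x\|^2$ give
$$\bar f((1-\eta)x)-\bar f^*\ge\Psi^r-\eta\langle\bar u,x\rangle-\frac{1+2\ell}2\|x-z\|^2-\ell\eta^2\|x\|^2 .$$
Combine the two bounds and divide by $\eta$. Using $\|x-z\|^2=\|\bar u\|^2+\|e\|^2$ and $\mu(1-\eta)-2\ell\eta=m+2\eta\mu$, we obtain
$$H^r\le\langle g,x\rangle-\eta\mu\|x\|^2+\frac{1+2\ell}{2\eta}\big(\|\bar u\|^2+\|e\|^2\big). \tag{9}$$

**The server update.** Let $b_1=(1+\delta)(1+1/\gamma)$ and $b_2=\delta a/(2m)$. Since $x=y^r-(1+1/\gamma)\bar u$,
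$$\Delta x+\delta x=\delta\xi^{r-1}-b_1\bar u. \tag{10}$$
Since $(1+a)\xi^r=\xi^{r-1}-(a/m)g$,
$$\frac{m\delta}{2a}\Big[(1+\delta)\|\xi^r\|^2-\|\xi^{r-1}\|^2\Big]=-\delta\langle g,\xi^{r-1}\rangle+b_2\|g\|^2. \tag{11}$$
Add (8), $\delta$ times (9), and (11). By (10), the terms $\langle g,\xi^{r-1}\rangle$ cancel, and
$$
\begin{aligned}
(1+\delta)\psi^r-\psi^{r-1}\le{}&(b_2-b_1)\|\bar u\|^2+(b_1-2b_2)m\langle\bar u,x\rangle+(b_2m^2-\delta\eta\mu)\|x\|^2\\
&+\frac{m+\ell}2\|\Delta x\|^2+\frac{\delta(1+2\ell)}{2\eta}\big(\|\bar u\|^2+\|e\|^2\big)\\
&-\frac{\gamma^2-1-\ell(1+\gamma)^2}2\|e\|^2 .
\end{aligned}\tag{12}
$$

**The coefficients.** The parameters satisfy
$$\delta=2\sqrt2\,\eta^2+\mathcal O(\eta^3),\qquad b_1=2-2\eta+\mathcal O(\eta^2),\qquad b_2=2-(6+4t)\eta+\mathcal O(\eta^2).$$
Young's inequality gives
$$(b_1-2b_2)m\langle\bar u,x\rangle\le\eta\|\bar u\|^2+\big(\eta^7+\mathcal O(\eta^8)\big)\|x\|^2 ,$$
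and (10) gives
$$\frac{m+\ell}2\|\Delta x\|^2\le\mathcal O(\eta^8)\big(\|\xi^{r-1}\|^2+\|x\|^2\big)+\mathcal O(\eta^4)\|\bar u\|^2 .$$
After these substitutions, the coefficients in (12) are
$$
\begin{aligned}
\|\bar u\|^2&:\ -(3+4t-\sqrt2)\,\eta+\mathcal O(\eta^2),\\
\|e\|^2&:\ -(2-\sqrt2)\,\eta+\mathcal O(\eta^2),\\
\|x\|^2&:\ -(2\sqrt2-1)\,\eta^7+\mathcal O(\eta^8).
\end{aligned}
$$
All three are negative for small $\eta$. The only remaining term is $\mathcal O(\eta^8)\|\xi^{r-1}\|^2\le\mathcal O(\eta^4)\psi^{r-1}$. Therefore
$$\psi^r\le\frac{1+\mathcal O(\eta^4)}{1+\delta}\,\psi^{r-1}\le\exp\big(-2\sqrt2\,\eta^2+\mathcal O(\eta^3)\big)\psi^{r-1}.$$

Finally, return to the original coordinates. We have $\Psi^0=\bar f(0)-\bar f^*-\frac12\|\bar u^0\|^2\le\frac12\|x^*\|^2$, so $\psi^0\le2\|x^*\|^2$. For small $\eta$, we also have $\psi^R\ge m\|\xi^R-x^*\|^2\ge\frac\mu2\|\xi^R-x^*\|^2$. Since $\eta^2=\kappa^{-1/2}$, the theorem follows. ∎
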